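# A One-Potential Proof of the Optimality Bound for Voltage Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu et al. choose capacitor and reactor settings by local search on a linearized voltage model with a convex penalty. Their main theorem says that the saving achieved, measured below an upper bound on the cost, is at least $1/(3+\epsilon)$ of the optimal saving. The known argument uses supermodularity, an exchange lemma for matroid bases, and two uncrossing steps. We replace these by one convexity inequality, summed over the devices. For $\epsilon=0$, the value used in their experiments, this proves the theorem as stated. For each $0<\epsilon<1$ the theorem as stated is false, and we give a two-device counterexample. After the stopping threshold is corrected, the same proof gives exactly the factor $1/(3+\epsilon)$.**

***Index Terms*—Voltage control, local search, convexity, submodular optimization.**

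## I. Introduction

Switching a capacitor or reactor bank changes the voltage at many buses at once, possibly in different directions. A controller with $N$ banks must therefore choose among $2^N$ coupled configurations. Liu, Clark, Lee, Bushnell, Kirschen and Poovendran [1] proposed switching one bank at a time while the cost $f$ falls by more than a fraction $\epsilon$, and then taking the better of the final configuration and its complement. Their main theorem [1, Theorem 2] compares the output $O'$ with an optimum $O^*$:

$$M-f(O')\ \ge\ \frac{1}{3+\epsilon}\,\bigl(M-f(O^*)\bigr). \tag{1}$$

Here $M$ is any upper bound on an extension of $f$ that is recalled in Section IV-A.

This paper analyzes that search directly. Starting from a local minimum, we release the devices one at a time and charge each bus the penalties at the lowest and highest voltages it can then reach. By convexity, releasing a device raises this total by at least as much as switching that device raises the cost. Adding these inequalities proves the bound.

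For the linearized model with a convex penalty, the contributions are as follows.

- We give a self-contained proof of (1) for the algorithm of [1] with $\epsilon=0$. It uses no submodular inequality and no matroid.
- We show that (1) cannot be proved for that algorithm when $0<\epsilon<1$. It fails even with the penalty function and switching costs used in [1]. Our proof gives an additive-error bound in its place for nonnegative $f$.
- We prove (1) for every $\epsilon\ge0$ and every admissible $M$ once the stopping threshold is corrected. For $\epsilon>0$, with a suitable start and greedy switching, the corrected search makes a number of switches polynomial in $N$ and $1/\epsilon$.

Section II discusses earlier proofs, and Section III fixes the model. Section IV states the results, Section V gives examples that delimit them, and Section VI concludes. The proofs are in the appendix.

## II. Related Work

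Comparing a local optimum with its complement is due to Feige, Mirrokni and Vondrák [2], who obtained the factor $1/3$ for unconstrained maximization of a nonnegative submodular function $g$. Their argument bounds $g$ on the union and the intersection of a local optimum with a global one, and then uncrosses twice. Dobzinski and Mor [3, Claim 2.11] record the resulting inequality in a form that retains the values on the empty and full sets. Theorem 1 below has that form. The union and intersection bounds remain standard in recent work [4, Lemma 3.2].

That argument does not apply directly to voltage control, because $f$ need not be supermodular when sensitivities have both signs. For example, $(x_1-x_2)^2$ is not supermodular on $\{0,1\}^2$. Liu et al. therefore double the ground set and optimize over the bases of a partition matroid. They then invoke the exchange lemma of Lee, Mirrokni, Nagarajan and Sviridenko [5, Lemma 2], whose short proof is credited there to Vondrák.

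This is the simplest earlier route that we know. Even when specialized to this matroid, it first establishes supermodularity and then uses it in five steps: three in the exchange lemma and two in the uncrossing. The proof below has one such step and one telescoping sum.

Our potential is related to the double greedy analysis of Buchbinder, Feldman, Naor and Schwartz [6], which tracks a lower set, an upper set and a solution between them. Their two sets close in on the output, whereas our two extremes move outward from a local optimum. Dividing a local-search tolerance by a polynomial in $N$ is standard [2], [5]. We claim as new only the proof, together with the correction to [1].

## III. System Model and Preliminaries

This section recalls the model of [1] and the one property of convex functions that we need.

### A. Power System Model

There are $n$ load buses and a set $\Omega$ of $N\ge1$ devices. A *configuration* $S\subseteq\Omega$ lists the devices in their injecting position, meaning capacitors switched in and reactors switched out. The initial configuration is $O$. We write $S^c=\Omega\setminus S$ and use $\triangle$ for symmetric difference, so that switching device $j$ turns $S$ into $S\triangle\{j\}$.

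In the linearized power flow model, the voltage deviation at bus $i$ is

$$z_i(S)=\sum_{j\in S}a_{ij}-\bar V_i,\qquad i=1,\dots,n.$$

In the notation of [1], $a_{ij}=\omega_{ij}|\Delta Q_j|$. We allow $a_{ij}$ and $\bar V_i$ to be arbitrary real constants. The cost of switching from $O$ to $S$ is

$$z_0(S)=\sum_{j\in S\setminus O}c_j+\sum_{j\in O\setminus S}b_j .$$

### B. Background on Convexity

Let $\varphi:\mathbb R\to\mathbb R$ be convex and fix $d\in\mathbb R$. Then

$$t\mapsto\varphi(t+d)-\varphi(t)\quad\text{is nondecreasing if } d\ge0 \text{ and nonincreasing if } d\le 0. \tag{2}$$

Indeed, for $s\le t$ and $d\ge0$, the points $s+d$ and $t$ lie in $[s,t+d]$ and have the same sum as its endpoints. Hence $\varphi(s+d)+\varphi(t)\le\varphi(s)+\varphi(t+d)$. The case $d\le0$ follows by reflection.

## IV. Analysis of Voltage Control

We first restate the problem, then give the main inequality, and finally apply it to the algorithm.

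### A. Problem Formulation

Given a convex penalty $h:\mathbb R\to\mathbb R$ and a weight $\lambda\ge0$, put $h_0(t)=t$ and $h_i=\lambda h$ for $i\ge1$. The objective of [1] is

$$f(S)=\sum_{i=0}^n h_i\bigl(z_i(S)\bigr). \tag{3}$$

The switching cost is thus treated as one more bus. Define

$$H=\sum_{i=0}^n\Bigl[h_i\bigl(\min_S z_i(S)\bigr)+h_i\bigl(\max_S z_i(S)\bigr)\Bigr]. \tag{4}$$

To state the hypothesis on $M$, we need the extension used in [1]. Let $\overline\Omega=\{v_{j0},v_{j1}:j\in\Omega\}$. For $A\subseteq\overline\Omega$ and $l\in\{0,1\}$, let $A_l=\{j:v_{jl}\in A\}$. With $a^{\pm}=\max\{\pm a,0\}$, the extension is

$$\hat f(A)=\sum_{j\in A_1\setminus O}c_j+\sum_{j\in A_0\cap O}b_j+\lambda\sum_{i=1}^n h\Bigl(L_i+\sum_{j\in A_1}a_{ij}^++\sum_{j\in A_0}a_{ij}^-\Bigr), \tag{5}$$

where $L_i=-\bar V_i-\sum_{j\in\Omega}a_{ij}^-$. In [1], this constant is written $-\hat V_i$.

Call $M$ *admissible* if $\hat f(A)\le M$ for all $A\subseteq\overline\Omega$. Say that $A$ *encodes* $S$ if $A_1=S$ and $A_0=S^c$. The following lemma translates between the two notations.

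**Lemma 1.** *If $A$ encodes $S$, then $\hat f(A)=f(S)$. Moreover, $\hat f(\emptyset)+\hat f(\overline\Omega)=H$. Hence every admissible $M$ satisfies $f\le M$ and $H\le2M$.*

Both identities are substitutions into (5). The first is also [1, Lemma 3].

### B. Potential Function Approach

The guarantee rests on the following inequality.

**Theorem 1.** *Let $\delta\ge0$, and suppose that $f(X\triangle\{j\})\ge f(X)-\delta$ for every $j\in\Omega$. Then every configuration $Y$ satisfies*

$$2f(X)+f(X^c)\ \le\ f(Y)+H+N\delta. \tag{6}$$

The proof follows the potential described in the introduction as it moves from $2f(X)$ to $H$. We first release the devices on which $X$ and $Y$ differ, and each lowers the potential by at most $\delta$. Releasing the remaining devices raises it by at least $f(X^c)-f(Y)$.

### C. Voltage Control Algorithms

The search takes a tolerance $\delta(X)\ge0$ and proceeds as follows.

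1. Start with $X=O$, or with any configuration of no greater cost.
2. While some $j$ satisfies $f(X\triangle\{j\})<f(X)-\delta(X)$, switch such a device.
3. Return the cheaper of $X$ and $X^c$ as $O'$.

Each switch strictly lowers $f$, so the search terminates. By Lemma 1, Algorithm 1 of [1] is this search with the *original tolerance*

$$\delta(X)=\epsilon f(X). \tag{7}$$

The choice among improving switches does not affect Theorem 2.

We also consider the *corrected tolerance*

$$\delta(X)=\frac{\epsilon}{N}\bigl(M_0-f(X)\bigr),\qquad M_0=\max\{\hat f(\emptyset),\hat f(\overline\Omega),f(O)\}. \tag{8}$$

It is nonnegative throughout the search and does not require knowledge of $M$. The two tolerances coincide when $\epsilon=0$.

**Theorem 2.** *Let $M$ be admissible, let $O^*$ minimize $f$, and let the search stop at $X$ and return $O'$.*

*(a) Algorithm 1 of [1] with $\epsilon=0$ satisfies (1).*

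*(b) The search with tolerance (8) satisfies (1) for every $\epsilon\ge0$.*

*(c) If $f\ge0$, Algorithm 1 of [1] with $\epsilon>0$ satisfies*

$$M-f(O')\ \ge\ \tfrac13\bigl(M-f(O^*)-\epsilon Nf(X)\bigr).$$

Section V-B shows that (c) cannot be replaced by (1). The next proposition shows that the corrected tolerance still limits the running time.

**Proposition 1.** *Let $\epsilon>0$. Run the search with tolerance (8), starting from the cheaper of $O$ and $O^c$ and always taking the switch that lowers $f$ most. It then makes at most*

$$1+\frac{\log(N+3)}{\log(1+\epsilon/N)}$$

*switches.*

**Remark.** The supermodularity of $\hat f$ [1, Theorem 1] is not needed above, but it also follows from (2) by a well-known argument. Adding a given element to $A$ changes the switching terms of (5) by a constant and raises each argument of $h$ by a fixed $d\ge0$. Those arguments are nondecreasing in $A$, so the marginal cost of the element is nondecreasing in $A$.

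## V. Case Study: Limits of the Guarantee

This section examines three instances of the model of Section III-A, all of which can be checked by hand.

### A. Test Setup

In each instance all $a_{ij}$ are nonnegative, and either $O=\emptyset$ or the switching costs vanish. Then (5) gives $\hat f(A)=f(A_1)$ for every $A$, so any upper bound on $f$ is admissible. The search starts at $O$.

### B. Failure of the Original Tolerance

Fix $0<\epsilon<1$. Take $\lambda=1$ and the penalty used in the experiments of [1],

$$h(t)=\left(\frac{\max\{|t|-0.02,\,0\}}{0.03}\right)^4 .$$

It satisfies $h(0)=0$ and $h(\pm0.08)=16$.

Let $O=\emptyset$. Bus 1 has deviation $-0.08$ and two capacitor banks. Each bank raises its voltage by $0.08$ and has switching cost $c\in\{0,1\}$. A further $\lceil1/\epsilon\rceil$ buses have deviation $-0.08$ and are unaffected by the banks, as happens when they are fed separately from the slack bus. They contribute a constant $K\ge16/\epsilon$ to the cost. Thus

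$$f(\emptyset)=K+16,\qquad f(\{1\})=f(\{2\})=K+c,\qquad f(\{1,2\})=K+16+2c.$$

Take $M=K+16+2c$. Since $(1-\epsilon)(K+16)\le K$, Algorithm 1 of [1] accepts no switch and returns $\emptyset$. Therefore

$$M-f(O')=2c,\qquad M-f(O^*)=16+c.$$

For $c=1$, the switching cost used in [1], inequality (1) would read $2\ge17/(3+\epsilon)$, which is false. For $c=0$, no positive factor is valid.

The gap in [1] is that the exchange lemma is applied to $M-\hat f$, while the stopping test is relative to $\hat f$.

### C. Need for Scaling by the Number of Devices

It would not suffice to use the tolerance $\epsilon(M-f(X))$, which is the one assumed in [1, Lemma 2].

Take $N$ even, $O=\emptyset$, zero switching costs, and one bus with $f(S)=(|S|-N/2)^2$. Let $M=N^2/4+(N-1)/\epsilon$. A single switch gains exactly $N-1=\epsilon(M-f(\emptyset))$, so this search stops immediately. Since $f(\Omega)=f(\emptyset)$ and $f(O^*)=0$,

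$$\frac{M-f(O')}{M-f(O^*)}\le\frac{4}{\epsilon N},$$

which tends to zero as $N$ grows.

### D. Tightness of the Factor 1/3

Consider four devices and the arcs $(1,2),(2,3),(3,2),(3,4)$. This graph is a known tight example for directed-cut local search, which we recall from [2]. For $x_u,x_v\in\{0,1\}$,

$$1-x_u(1-x_v)=\tfrac12\bigl(|x_u+x_v-1|+|x_u-1|+|x_v|\bigr).$$

With three buses per arc, $h(t)=|t|$, $\lambda=1/2$ and zero switching costs, $4-f(S)$ is therefore the number of arcs leaving $S$.

Take $M=4$ and $O=\{1,2\}$. Exactly one arc leaves $O$, each of its four neighboring configurations, and its complement. Three arcs leave the optimum $\{1,3\}$. Hence Theorem 2(a) holds with equality.

## VI. Conclusion

In the linearized model with a convex penalty, the local-search guarantee of [1] follows from summing one convexity inequality over the devices. The published statement is correct and tight at $\epsilon=0$. For $0<\epsilon<1$ it is false under the original stopping rule, and it holds with the same constant under the corrected rule (8).

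## Appendix

*Proof of Lemma 1.* If $A$ encodes $S$, the switching terms of (5) equal $z_0(S)$, and the $i$th argument of $h$ is

$$-\bar V_i+\sum_{j\in S}(a_{ij}^+-a_{ij}^-)=z_i(S).$$

At $A=\emptyset$ this argument is $-\bar V_i-\sum_j a_{ij}^-=\min z_i$. At $A=\overline\Omega$ it is $-\bar V_i+\sum_j a_{ij}^+=\max z_i$. The switching terms at these two sets add up to $\sum_{j\notin O}c_j+\sum_{j\in O}b_j$. This equals $\min z_0+\max z_0$, because each device independently contributes either zero or its cost to $z_0$. □

*Proof of Theorem 1.* Number the devices so that $X\triangle Y=\{1,\dots,m\}$, and put $X_k=X\triangle\{1,\dots,k\}$. Then $X_0=X$, $X_m=Y$ and $X_N=X^c$. Let $\mathcal C_k$ be the set of configurations that agree with $X$ on all devices $j>k$, and define

$$\Phi_k=\sum_{i=0}^n\Bigl[h_i\bigl(\min_{\mathcal C_k}z_i\bigr)+h_i\bigl(\max_{\mathcal C_k}z_i\bigr)\Bigr].$$

Thus $\Phi_0=2f(X)$ and $\Phi_N=H$. We claim that, for $1\le k\le N$,

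$$f(S\triangle\{k\})-f(S)\ \le\ \Phi_k-\Phi_{k-1}\qquad\text{for all }S\in\mathcal C_{k-1}. \tag{9}$$

Fix $i$, and let $l$ and $u$ be the minimum and maximum of $z_i$ on $\mathcal C_{k-1}$. Switching device $k$ adds the same number $d$ to $z_i$ at every member of $\mathcal C_{k-1}$. The extremes on $\mathcal C_k$ are therefore $(l,u+d)$ if $d\ge0$, and $(l+d,u)$ if $d<0$. Since $l\le z_i(S)\le u$, property (2) shows that $h_i(z_i(S)+d)-h_i(z_i(S))$ is at most the change in $h_i$ at the extreme that moves. Summing over $i$ gives (9).

For $k\le m$, take $S=X$ in (9), so that the left side is at least $-\delta$. For $k>m$, take $S=X_{k-1}$, so that the left side is $f(X_k)-f(X_{k-1})$. Adding the $N$ inequalities gives

$$-m\delta+f(X^c)-f(Y)\ \le\ \Phi_N-\Phi_0=H-2f(X).$$

Since $m\le N$, this implies (6). □

*Proof of Theorem 2.* When the search stops, Theorem 1 applies with $\delta=\delta(X)$ and $Y=O^*$. Using $H\le2M$,

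$$3f(O')\le2f(X)+f(X^c)\le f(O^*)+2M+N\delta(X).$$

Equivalently,

$$M-f(O^*)\le3\bigl(M-f(O')\bigr)+N\delta(X).$$

Substituting (7) proves (a) and (c). Under (8), we have $N\delta(X)\le\epsilon(M-f(O'))$, because $M_0\le M$ and $f(O')\le f(X)$. This proves (b). □

*Proof of Proposition 1.* Let $S_0,\dots,S_T$ be the configurations visited, and assume $T\ge1$. Put $g=M_0-f$ and $\gamma=f(S_0)-f(S_1)>0$. Then $g(S_0)\ge0$ and $g(S_1)=g(S_0)+\gamma>0$.

No switch at $S_0$ gains more than $\gamma$, so Theorem 1 applies to $S_0$ with $\delta=\gamma$. Since $f(S_0)\le f(S_0^c)$ and $H\le2M_0$, it gives

$$g(O^*)\le3g(S_0)+N\gamma\le(N+3)\,g(S_1).$$

Each later switch multiplies $g$ by more than $1+\epsilon/N$, and $g(S_T)\le g(O^*)$. Hence $(1+\epsilon/N)^{T-1}\le N+3$. □
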